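\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Dt}{\Delta}
\newcommand{\Lmd}{\Lambda}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\xdt}[1]{x_{\Delta_{#1}}}
\newcommand{\qm}{\operatorname{QM}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of tightness for convex sparse optimization]
{Limits of Tightness for Convex Sparse Polynomial Optimization with Matrix Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

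\begin{abstract}
We study the sparse matrix Moment-SOS hierarchy for problems with convex
objective terms and concave constraint matrices, under Slater's condition and
blockwise archimedeanness. Nie, Qu, Tang and Zhang proved tightness when
nondegeneracy, strict complementarity and a second order condition hold in every
block. We show that quadratic growth of the whole problem is enough, provided
the blocks have a junction tree in which those without strict complementarity
lie on one path. Three constructions show that these conditions cannot be
dropped. First, for every tree and every vertex set not contained in a path,
tightness can fail when strict complementarity fails only in that set. Second,
on every pattern without a junction tree, with variables replaced by vectors,
tightness fails for a strongly convex problem with an interior minimizer. Third,
for every $p>2$, it fails for a problem with one linear matrix inequality and
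growth of order $p$. For vector variables coupled along the edges of a connected
graph, quadratic growth thus guarantees tightness exactly when the graph is a
caterpillar. The constructions use a convex quartic form that is not a sum of
squares, and have at least $272$ variables.
\end{abstract}

\maketitle

\section{Introduction}

Let the \emph{blocks} $\Dt_1,\ldots,\Dt_m$ be sets that cover
$[n]\coloneqq\{1,\ldots,n\}$, and write $\xdt{i}\coloneqq(x_j)_{j\in\Dt_i}$.
Given polynomials $f_i$ and symmetric $\ell_i$-by-$\ell_i$ matrix polynomials
$G_i$ in $\xdt{i}$, consider the problem
\begin{equation}\label{pop}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\re^n} & f(x)\coloneqq f_1(\xdt{1})+\cdots+f_m(\xdt{m})\\
\mbox{s.t.} & G_i(\xdt{i})\succeq0,\quad i=1,\ldots,m.
\end{array}\right.
\end{equation}
Its feasible set is $K$, its optimal value is $f_{\min}$, and its set of
minimizers is $S$. The sparse SOS relaxation of order $k$ is
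\begin{equation}\label{sos}
f_k^{spa}\coloneqq\sup\{\gamma: f-\gamma\in\qm[G]_{spa,2k}\},
\end{equation}
in the notation of Section~\ref{sc:pre}. The dual moment relaxation has value
$f_k^{smo}$, and $f_k^{spa}\le f_k^{smo}\le f_{\min}$. The hierarchy is
\emph{tight} if all three values agree for some $k$. The \emph{dense} hierarchy
of \cite{HL06,SH06} is obtained by using the single block $[n]$.

We call \eqref{pop} a \emph{regular convex problem} if
\begin{itemize}
\item every $f_i$ is convex and every $G_i$ is concave, on the whole space;
\item every quadratic module $\qm_{\Dt_i}[G_i]$ is archimedean;
\item Slater's condition holds, i.e., all $G_i$ are positive definite at a
common point.
\end{itemize}
Nie, Qu, Tang and Zhang \cite{NQTZb} gave two tightness theorems for convex
problems. One is for SOS-convex data \cite[Theorem~5.2]{NQTZb}. The other
\cite[Theorem~5.1(ii)]{NQTZb} allows general convex data. It asks for the
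nondegeneracy condition (NDC), strict complementarity and a second order
sufficient condition in each block separately. So each block must determine its
part of the minimizer without help from the others.

We ask how far this can be relaxed to a condition on the problem as a whole. Say
that \eqref{pop} has \emph{growth of order $p$} if, for some $c>0$,
\begin{equation}\label{growth}
f(x)-f_{\min}\ \ge\ c\,\dist(x,S)^p\qquad\mbox{for all }x\in K.
\end{equation}
The case $p=2$ is \emph{quadratic growth}. The next example shows that the
answer depends on how the blocks are arranged, even under the running
intersection property.

\begin{example}\label{ex:intro}
Let $X$ be a symmetric $23$-by-$23$ matrix variable, and let $q(X)$ be a convex
quartic form that is not a sum of squares. Consider
\[
\left\{\begin{array}{cl}
\min & (\tr X+b+c)^2+q(X)\\
\mbox{s.t.} & X\succeq0,\quad b\ge0,\quad c\ge0,
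\end{array}\right.
\]
with the four blocks $(X,b,c)$, $X$, $b$, $c$. The objective belongs to the
first block, and the three constraints belong to the other three. Each block
also gets a unit ball constraint. This is a regular convex problem with
quadratic growth. Its sparse hierarchy is not tight, by the proof of
Theorem~\ref{tm:claw}. If the last two blocks are merged into one, the hierarchy
becomes tight, by Theorem~\ref{tm:main}.
\end{example}

Sparse relaxations were introduced in \cite{Las06,WKKM06} and extended to matrix
constraints in \cite{KM09}. They converge asymptotically under the running
intersection property and archimedeanness. They can fail to be tight when the
dense ones are tight; see \cite{ND08,NQTZa}. Tightness is characterized by a
splitting of the objective in \cite{NQTZa,NQTZb}, and it can be detected by rank
conditions \cite{FF25,NQTZa,NQTZb}.

The dense hierarchy is tight under archimedeanness, nondegeneracy, strict
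complementarity and second order sufficiency \cite{HN24,Nie14}. For convex
problems with scalar constraints, it is tight under Slater's condition,
archimedeanness and a positive definite Hessian at the minimizer; see
\cite{dKL11} and the earlier work \cite{Las09}. Objectives that are convex only
on the feasible set are treated in \cite{DL26}. De Klerk and Laurent
\cite{dKL11} also observed that tightness fails when a convex form that is not a
sum of squares is minimized over a ball. In that example the growth order is at
least four, and the dense hierarchy already fails.

\subsection*{Contribution}
We prove one tightness theorem and give three constructions that limit it. All
of them concern regular convex problems. Let $D$ be the set of blocks in which
strict complementarity fails.

\begin{itemize}
\item Quadratic growth implies tightness if the blocks have a junction tree in
which $D$ is contained in a path (Theorem~\ref{tm:main}). The NDC is not
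needed, and $S$ may be infinite. The case $m=1$ gives an extension of
\cite[Theorem~5.1(ii)]{NQTZb} for arbitrary patterns (Corollary~\ref{cor:block}).

\item The path condition is exact as a condition on the tree and on $D$. For
every tree and every vertex set not contained in a path, there is a problem with
that junction tree, with $D$ inside that set and with quadratic growth, whose
hierarchy is not tight (Corollary~\ref{cor:tree}).

\item Every pattern without a junction tree, after its variables are replaced by
vectors, carries a strongly convex problem with $D=\emptyset$ whose hierarchy is
not tight (Theorem~\ref{tm:norip}). Here and in the previous item the dense
hierarchy is tight. For patterns formed by the edges of a connected graph we
obtain a complete classification (Corollary~\ref{cor:graph}).

\item The exponent two cannot be increased. For every $p>2$, tightness fails for
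a problem with a single linear matrix inequality and growth of order $p$
(Theorem~\ref{tm:exp}). With scalar constraints, in contrast,
Theorem~\ref{tm:main} holds for every $p<4$ (Proposition~\ref{pr:diag}).
\end{itemize}

Paths enter for an elementary reason. Along a path, the blocks can pass on cubes
of linear forms, and $s^3-t^3$ is $s-t$ times a sum of squares. At a branch
point one would need a linear relation among $s^3$, $t^3$ and $(s+t)^3$, and
there is none.

Section~\ref{sc:pre} collects the facts that we use. Section~\ref{sc:tight}
proves the tightness theorem. Section~\ref{sc:pattern} contains the two
constructions on sparsity patterns, and Section~\ref{sc:exp} treats the growth
exponent.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
For symmetric matrices, $\ip{X}{Y}\coloneqq\tr(XY)$. A matrix polynomial $G$ is
concave if $\xi^TG\xi$ is concave for every constant vector $\xi$. We write
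$\partial_v$ for the derivative in the direction $v$, and
$K_{\Dt_i}\coloneqq\{\xdt{i}:G_i(\xdt{i})\succeq0\}$. The letter $\kappa$
denotes a sufficiently large constant, which may change from one formula to the
next.

\subsection{Quadratic modules}
The set $M_i\coloneqq\qm_{\Dt_i}[G_i]$ consists of the polynomials
$\sigma+\sum_jP_j^TG_iP_j$, where $\sigma$ is a sum of squares (SOS) in
$\xdt{i}$ and $P_j\in\re[\xdt{i}]^{\ell_i}$. Put
$\qm[G]_{spa}\coloneqq M_1+\cdots+M_m$. The truncation $\qm[G]_{spa,2k}$ imposes
$\deg\sigma\le2k$ and $2\deg P_j+\deg G_i\le2k$.

The module $M_i$ is \emph{archimedean} if $\kappa-\|\xdt{i}\|^2\in M_i$. In that
case, the Positivstellensatz of Scherer and Hol \cite{SH06} says that $M_i$
contains every polynomial in $\xdt{i}$ that is positive on $K_{\Dt_i}$. In
particular, each $a\in\re[\xdt{i}]$ satisfies $\kappa-a\in M_i$ for some
$\kappa$.

Under Slater's condition, the uniform measure on a small ball around a Slater
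point gives a strictly feasible point of the moment relaxation. Hence
$f_k^{spa}=f_k^{smo}$, and \eqref{sos} attains its value when that value is
finite. Therefore, for a regular convex problem,
\begin{equation}\label{tightiff}
\mbox{the hierarchy is tight}\quad\Longleftrightarrow\quad
f-f_{\min}\in\qm[G]_{spa}.
\end{equation}
If the membership fails, both bounds are smaller than $f_{\min}$ at every order.

\subsection{Multipliers and strict complementarity}\label{ssc:mult}
A \emph{multiplier} is a tuple $\Lmd=(\Lmd_1,\ldots,\Lmd_m)$ of positive
semidefinite (psd) matrices such that
\[
f-\sum_i\ip{\Lmd_i}{G_i}\ \ge\ f_{\min}\quad\mbox{on }\re^n.
\]
For a convex problem, these are the solutions of the first order optimality
condition at any minimizer. They exist under Slater's condition \cite{BS00}, and
they satisfy $\Lmd_iG_i=0$ on $S$. Block $i$ is \emph{strictly complementary} if
\[
\rank G_i(u_{\Dt_i})+\rank\Lmd_i=\ell_i
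\]
for some $u\in S$ and some multiplier $\Lmd$. The set of all other blocks is $D$.

Take $u$ and $\Lmd$ in the relative interiors of $S$ and of the convex set of
multipliers. For any other pair $u',\Lmd'$, we then have
\begin{equation}\label{maxrank}
G_i(u'_{\Dt_i})\preceq\kappa\,G_i(u_{\Dt_i}),\qquad \Lmd_i'\preceq\kappa\Lmd_i,
\end{equation}
where the first inequality uses concavity. So, for $i\notin D$, the range of
$\Lmd_i$ equals $\ker G_i(u_{\Dt_i})$.

\subsection{Junction trees}\label{ssc:tree}
A \emph{junction tree} is a tree on $[m]$ in which, for each $j\in[n]$, the
blocks containing $j$ form a subtree. An edge $\{i,k\}$ divides such a tree into
two sides, and
\begin{equation}\label{sep}
\mbox{a variable that occurs in blocks on both sides has its index in }
\Dt_i\cap\Dt_k.
\end{equation}
The \emph{graph of the pattern} has vertex set $[n]$, and two indices are
adjacent if they share a block. By \cite{BFMY83}, the following are equivalent:
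a junction tree exists; some ordering of the blocks has the running intersection
property; the graph is chordal and each of its cliques lies in a block.

An \emph{enlargement} of a pattern replaces each variable by a nonempty vector
of variables, which belong to the same blocks as the old one. This does not
change the junction trees.

\subsection{A convex form that is not SOS}\label{ssc:q}
Blekherman \cite{Ble09} proved that there are convex forms that are not SOS.
Saunderson \cite[Theorem~1.2]{Sau23} found an explicit quartic one in $272$
variables. Adding four unused variables, we fix such a quartic $q$ on $\re^\nu$,
with $\nu=276$. When convenient, we identify $\re^\nu$ with the symmetric
$23$-by-$23$ matrices. Like every convex quartic form, $q$ is nonnegative.

We exclude certificates by expanding them in formal power series, a standard
method; see \cite{dKL11,Sch00}. The \emph{order} of a series is the least degree
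of its terms. Two facts are needed. A series with positive constant term, such
as $1-\|x\|^2$, is a square. A nonzero sum of squares of series has even order,
and its lowest homogeneous part is an SOS form. In particular,
\begin{equation}\label{obstr}
\mbox{no sum of squares of series equals $q$ plus terms of degree at least five.}
\end{equation}

\section{Tightness under quadratic growth}\label{sc:tight}

\begin{theorem}\label{tm:main}
Let \eqref{pop} be a regular convex problem with quadratic growth. Suppose the
blocks have a junction tree in which $D$ is contained in a path. Then
$f-f_{\min}\in\qm[G]_{spa}$, so the sparse hierarchy is tight.
\end{theorem}

Given a junction tree, the path condition always holds if $|D|\le2$ or if the
tree is itself a path. The second case includes chains of blocks, and patterns
in which any two blocks share the same set of variables. These are the patterns
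in \cite[Sections~6.3--6.5]{NQTZb}.

The proof first finds certificates that are valid up to terms of order six. It
then removes those terms.

\subsection{The critical cone}
Choose $u$ and $\Lmd$ in the relative interiors, as in Section~\ref{ssc:mult}.
We may assume $u=0$ and $f_{\min}=0$. Let $V$ be the linear span of $S$, and let
$V_i$ be its projection to $\re^{\Dt_i}$. The projection of $S$ is a
neighborhood of $0$ in $V_i$. Put
\[
\rho_i\coloneqq\dist(\xdt{i},V_i)^2.
\]
Let $\mc I_i\subseteq\re[\xdt{i}]$ be the ideal of $V_i$, and let $\mc A_i$ be
the algebra of polynomials in $\xdt{i}$ that are invariant under translation by
$V$. If $w$ is a system of orthonormal coordinates on $V_i^\perp$, then
$\rho_i=\|w\|^2$, $\mc I_i=(w)$ and $\mc A_i=\re[w]$.

Let $L_i$ be $f_i-\ip{\Lmd_i}{G_i}$ with its constant and linear terms deleted,
and put
\[
F_i\coloneqq L_i+\ip{\Lmd_i}{G_i}.
\]
This is the splitting in \cite[Theorem~5.1(i)]{NQTZb}. Each $L_i$ is convex and
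nonnegative. Each $F_i$ is convex, and is nonnegative on $K_{\Dt_i}$. The
deleted terms add up to zero, so $f=F_1+\cdots+F_m$.

Let $Q_i\coloneqq\nabla^2L_i(0)$ and $N_i\coloneqq\ker G_i(0)$, and let
$B_i(\xdt{i})$ be the linear part of $G_i$. Define two spaces of linear forms,
\[
\mc J_i\coloneqq\operatorname{span}\{\mbox{entries of }Q_i\xdt{i}
\mbox{ and of }\Lmd_iB_i\},\qquad
\mc E_i\coloneqq\operatorname{span}\{\xi^TB_i\xi:\xi\in N_i\}.
\]
For $i\notin D$ the range of $\Lmd_i$ is $N_i$, so $\mc E_i\subseteq\mc J_i$.
Let $\mc C_i\subseteq\re^{\Dt_i}$ be the cone on which all forms in $\mc J_i$
vanish and $\xi^TB_i\xi\ge0$ for all $\xi\in N_i$. Put
\[
\mc C\coloneqq\{x\in\re^n:\xdt{i}\in\mc C_i\mbox{ for all }i\}.
\]

\begin{lemma}\label{lm:cone}
\begin{enumerate}[(i)]
\item The algebra $\mc A_i$ contains $L_i$, $\mc J_i$, $\mc E_i$, and
$\xi^TG_i\xi$ for all $\xi\in N_i$. In particular, $\mc C_i+V_i=\mc C_i$.
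\item Every zero of $F_i$ in $K_{\Dt_i}$ lies in $\mc C_i$.
\item Quadratic growth implies $\mc C=V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A convex polynomial $a$ that vanishes on $V_i$ lies in $\mc A_i$. Indeed,
$v\mapsto a(x+v)$ is convex on $V_i$ and bounded above by $a(2x)/2$, so it is
constant. The polynomial $L_i$ vanishes on $S$, and hence on $V_i$. For
$\xi\in N_i$, the concave polynomial $\xi^TG_i\xi$ is nonnegative on $S$ and is
zero at a relative interior point. So it vanishes on $V_i$ too. Finally,
$\Lmd_iG_i$ vanishes on $S$, and hence on $V_i$. Differentiating these three
facts shows that the forms in $\mc J_i$ and $\mc E_i$ vanish on $V_i$.

(ii) Let $x$ be such a zero. By convexity, $tx\in K_{\Dt_i}$ and $F_i(tx)=0$ for
$0\le t\le1$. Thus $L_i(tx)=0$, $\Lmd_iG_i(tx)=0$ and $\xi^TG_i(tx)\xi\ge0$.
Expanding at $t=0$ gives $x\in\mc C_i$.

(iii) By (i), $V\subseteq\mc C$. Suppose $v\in\mc C\setminus V$. After scaling
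$v$, there is a unit vector $e\perp V$ with $e^Tv=1$. Write $G$, $B$, $\Lmd$ for
the block diagonal matrices formed from the $G_i$, $B_i$, $\Lmd_i$. For $t>0$,
quadratic growth gives $f\ge c(e^Tx)^2\ge c(2t\,e^Tx-t^2)$ on $K$. By Slater's
condition and convex duality, there is a block diagonal $\Lmd^t\succeq0$ with
\begin{equation}\label{tilt}
f(x)-\ip{\Lmd^t}{G(x)}\ \ge\ c(2t\,e^Tx-t^2)\quad\mbox{on }\re^n.
\end{equation}
Evaluation at a Slater point shows that $\Lmd^t$ stays bounded as $t\to0$. Any
limit point $\Lmd^0$ is a multiplier.

Expand $G(tv)=G(0)+tB(v)-t^2R_0+O(t^3)$, where $R_0\succeq0$. Since
$v\in\mc C$, we have
\[
\Lmd B(v)=0,\qquad \partial_vf(0)=\ip{\Lmd}{B(v)}=0,\qquad
\partial_v^2f(0)+2\ip{\Lmd}{R_0}=0.
\]
Both terms in the last sum are nonnegative. So $\ip{\Lmd}{R_0}=0$ and
$f(tv)=O(t^3)$.

Write a vector as $\xi=\xi_0+\xi_1$, with $\xi_0\in\ker G(0)$ and $\xi_1$
orthogonal to this kernel. Since $\xi_0^TB(v)\xi_0\ge0$, we have
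$\xi^TB(v)\xi\ge2\xi_1^TB(v)\xi-\xi_1^TB(v)\xi_1$. Hence there is $\mu>0$ such
that, for small $t>0$ and all $\xi$,
\[
\xi^T\big(G(0)+tB(v)\big)\xi\ \ge\ \mu\|\xi_1\|^2-2t\|\xi_1\|\,\|B(v)\xi\|
\ \ge\ -\frac{t^2}{\mu}\|B(v)\xi\|^2.
\]
Put $R\coloneqq R_0+B(v)^2/\mu\succeq0$. Then \eqref{tilt} at $x=tv$ gives
$ct^2\le t^2\ip{\Lmd^t}{R}+O(t^3)$. By \eqref{maxrank}, we get
$c\le\ip{\Lmd^0}{R}\le\kappa\ip{\Lmd}{R}=0$, a contradiction.
\end{proof}

Part (iii) is a form of the second order necessary condition for quadratic
growth; see \cite{BS00}. It is the only place where growth is used.

\subsection{Certificates in one block}

\begin{lemma}\label{lm:block}
\begin{enumerate}[(i)]
\item If $a\in\mc I_i^4$, then $\kappa\rho_i^2+a\in M_i$. If $a\in\mc I_i^6$,
then $\kappa\rho_i^3+a\in M_i$. If $a\in\mc I_i^5$ and $\delta>0$, then
$\delta\rho_i^2+\kappa\rho_i^3+a\in M_i$. The constant $\kappa$ depends on $a$
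and $\delta$.
\item There is $\kappa_0>0$ such that each
$\Phi_i\coloneqq F_i+\kappa_0\rho_i^2$ satisfies $\Phi_i-\rho_i^2\in M_i$, and
each $h\in\mc J_i$ satisfies $\kappa\Phi_i-h^2\in M_i$ for some $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $i$.

(i) The polynomial $a$ is a sum of terms $2bw^\alpha w^\beta$, where
$(|\alpha|,|\beta|)$ is $(2,2)$, $(3,3)$ or $(2,3)$, respectively. For every
$\lambda>0$,
\[
\lambda^2w^{2\alpha}+\kappa\lambda^{-2}w^{2\beta}+2bw^\alpha w^\beta
=(\lambda w^\alpha+\lambda^{-1}bw^\beta)^2+\lambda^{-2}(\kappa-b^2)w^{2\beta}
\in M.
\]
Since $\rho^{|\alpha|}-w^{2\alpha}$ is SOS for every $\alpha$, the claims follow.
For the last one, take $\lambda$ small.

(ii) Write the quadratic part of $L$ as $\sum_kh_k^2$, where the linear forms
$h_k\in\mc A$ define $U\coloneqq\ker Q\supseteq V_i$. Since $L\ge0$, its cubic
part vanishes on $U$. So that part equals $2\sum_kh_kr_k$ for quadratic forms
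$r_k\in\mc A$. Then $L-\sum_k(h_k+r_k)^2\in\mc I^4$. By (i), for large
$\kappa_0$,
\begin{equation}\label{Phi}
\Phi\ \in\ \rho^2+\sum_k(h_k+r_k)^2+\ip{\Lmd}{G}+M,
\end{equation}
and each displayed summand lies in $M$.

Let $\mathfrak a\coloneqq\{b:\kappa\Phi-b^2\in M\mbox{ for some }\kappa>0\}$.
This is an ideal, because $2b^2+2b'^2-(b+b')^2$ is a square and
$(\kappa-a^2)b^2\in M$ for every polynomial $a$. By \eqref{Phi}, it contains
$\mc I^2$ and each $h_k+r_k$, hence each $h_k$. It remains to show that it
contains the entries of $\Lmd B$.

Let $\xi$ be a column of $\Lmd$, and let $b\coloneqq e_j^TG\xi$, where $e_j$ is
a coordinate vector. Choose $\epsilon>0$ with $1-\epsilon G_{jj}\in M$. Then
\[
\xi^TG\xi-\epsilon b^2=(\xi-\epsilon be_j)^TG(\xi-\epsilon be_j)
+\epsilon b^2(1-\epsilon G_{jj})\in M.
\]
Also $\kappa\ip{\Lmd}{G}-\xi^TG\xi\in M$, since $\kappa\Lmd\succeq\xi\xi^T$.
Thus $\mathfrak a$ contains the entries of $\Lmd G$.

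Now let $a$ be an entry of $\Lmd(G-B)$. Its value and gradient vanish at $0$.
For $z\in V_i$ and $v\in U$, the invariance of $L$ gives
\[
0=\partial_v^2L(z)=\partial_v^2f_i(z)+\ip{\Lmd}{-\partial_v^2G(z)}.
\]
Both terms are nonnegative, and $-\partial_v^2G(z)\succeq0$. So
$\Lmd\,\partial_v^2G(z)=0$. This says that the Hessian of $a|_U$ vanishes on
$V_i$. Therefore $a|_U$ and its gradient vanish on $V_i$, which means that
$a\in\mc I^2+(h_1,h_2,\ldots)\subseteq\mathfrak a$.
\end{proof}

\subsection{Passing certificates along the tree}

\begin{prop}\label{pr:local}
Suppose $\mc C=V$, and $D$ is contained in a path of a junction tree. Then there
are $p_i\in\mc A_i$ such that
\begin{equation}\label{local}
\boxed{\begin{gathered}
p_1+\cdots+p_m=0,\\
F_i+p_i-\rho_i^2+\kappa\rho_i^3\in M_i,\quad i=1,\ldots,m.
\end{gathered}}
\end{equation}
\end{prop}

\begin{proof}
For $\delta>0$, let $\mc P_\delta$ be the set of sums $a_1+\cdots+a_m$ in which
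$a_i\in\mc A_i$ and
\[
a_i+\delta\Phi_i+\kappa\rho_i^3\in M_i\quad\mbox{for all $i$ and some $\kappa$}.
\]
These sets contain $0$ and increase with $\delta$. They satisfy
$\mc P_\delta+\mc P_{\delta'}\subseteq\mc P_{\delta+\delta'}$ and
$t\mc P_\delta=\mc P_{t\delta}$ for $t>0$. Hence
\[
\mc P_0\coloneqq\bigcap_{\delta>0}\mc P_\delta\quad\subseteq\quad
\mc P_\infty\coloneqq\bigcup_{\delta>0}\mc P_\delta
\]
are convex cones. They have the following properties.
\begin{enumerate}[(a)]
\item $\mc P_0$ contains $\mc A_i\cap M_i$ and $\mc A_i\cap\mc I_i^5$.
\item $\mc P_\infty$ contains $\mc A_i\cap\mc I_i^4$, and $-h^2$ for
$h\in\mc J_i$.
\item If $-a\in\mc P_\infty$ and $a-Nb\in\mc P_0$ for all $N>0$, then
$-b\in\mc P_0$.
\end{enumerate}
Here (a) and (b) follow from Lemma~\ref{lm:block}. For (c), if
$-a\in\mc P_\delta$, then $-Nb\in\mc P_{2\delta}$, and so
$-b\in\mc P_{2\delta/N}$ for every $N$.

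Call a linear form $b$ \emph{$2$-small} if $-b^2\in\mc P_\infty$, and
\emph{$4$-small} if $-b^4\in\mc P_0$. We will show that every linear form in
every $\mc A_i$ is $4$-small.

\smallskip\noindent
\emph{Step 1. Let $d\in\{2,4\}$. If $b_i\in\mc A_i$ are $d$-small and
$b=\sum_ib_i$ lies in some $\mc A_k$, then $b$ is $d$-small.}

The binary form $2^{d-1}(y^d+z^d)-(y+z)^d$ is nonnegative, hence SOS. By (a),
the $d$-small forms in a fixed $\mc A_i$ form a vector space. Root the tree at
$k$, and let $\bar b_i$ be the sum of the $b_j$ over $i$ and its descendants.
For $i\ne k$, the form $\bar b_i$ also equals $b$ minus the remaining $b_j$. By
\eqref{sep}, it lies in $\mc A_i$ and in the algebra of the parent of $i$. Thus
\[
\bar b_i=b_i+\sum_{j\text{ child of }i}\bar b_j
\]
is an identity inside $\mc A_i$. By induction from the leaves, $b=\bar b_k$ is
$d$-small.

\smallskip\noindent
\emph{Step 2. A linear relation along the path.}

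Let the columns of $E_i$ be a basis of $N_i$. Consider the tuples
$(E_i^TB_i(\xdt{i})E_i)_{i\in[m]}$, where $x$ runs over the common zeros of
$\mc J_1,\ldots,\mc J_m$. They form a subspace. If such a tuple is psd, then
$x\in\mc C=V$, and the tuple is zero by Lemma~\ref{lm:cone}(i). By separation,
the subspace is orthogonal to a tuple of matrices $Z_i\succ0$. Put
$\tau_i\coloneqq\ip{Z_i}{E_i^TB_iE_i}\in\mc E_i$, with $\tau_i=0$ if $N_i=0$.
Then there are $h_i\in\mc J_i$ with
\begin{equation}\label{relation}
\sum_{i=1}^m(\tau_i+h_i)=0.
\end{equation}

Number the blocks so that $1,\ldots,r$ is a path containing $D$, with $r\ge1$.
Delete the edges of this path. For $i\le r$, let $t_i$ be the sum of
$\tau_j+h_j$ over the component of $i$. For $j>r$ we have
$\tau_j+h_j\in\mc J_j$. By \eqref{relation} and \eqref{sep}, the sum over each
branch attached to $i$ lies in $\mc A_i$. So $t_i\in\mc A_i$, and
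$t_i-\tau_i$ is $2$-small by (b) and Step~1. The partial sums
$s_i\coloneqq t_1+\cdots+t_i$ satisfy $s_0=s_r=0$. By \eqref{sep} again,
$s_{i-1},s_i\in\mc A_i$.

\smallskip\noindent
\emph{Step 3. For $i\le r$ and $\xi\in N_i$, the form $g=\xi^TB_i\xi$ satisfies
$-g^3\in\mc P_\infty$.}

Call a linear form $t\in\mc A_i$ \emph{$i$-positive} if $tz^2\in\mc P_\infty$
for all linear forms $z\in\mc A_i$. These forms make up a convex cone. The cone
contains $g$. Indeed, $\gamma\coloneqq\xi^TG_i\xi$ lies in $\mc A_i\cap M_i$,
and $(g-\gamma)z^2\in\mc A_i\cap\mc I_i^4$. The cone also contains each
$2$-small $h\in\mc A_i$, because $2hz^2=(h+z^2)^2-h^2-z^4$. Hence $t_i$ is
$i$-positive. Now use the telescoping identity
\begin{equation}\label{cubes}
\sum_{i=1}^r\Big(t_i^3+3t_i(s_i+s_{i-1})^2\Big)
=4\sum_{i=1}^r(s_i^3-s_{i-1}^3)=0.
\end{equation}
All $2r$ terms on the left lie in $\mc P_\infty$. Therefore
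$-t_i^3\in\mc P_\infty$ for each $i\le r$.

Since $Z_i\succ0$, we may scale $\xi$ so that $\tau_i-g$ is a sum of forms
$\eta^TB_i\eta$ with $\eta\in N_i$. Then $g'\coloneqq t_i-g$ is $i$-positive, and
\[
-g^3=-t_i^3+3g'g^2+3gg'^2+g'^3\in\mc P_\infty.
\]

\smallskip\noindent
\emph{Step 4. Conclusion.}

Let $g$ and $\gamma$ be as in Step~3. By (b), $-\gamma g^2\in\mc P_\infty$. For
every $N>0$,
\[
\gamma g^2-2Ng^4\ \in\ \gamma g^2(1-Ng)^2+\mc A_i\cap\mc I_i^5
\ \subseteq\ \mc P_0.
\]
So $g$ is $4$-small by (c). Likewise, every $h\in\mc J_i$ is $4$-small, for all
$i\in[m]$, because
\[
h^2-2Nh^4=h^2(1-Nh^2)^2-N^2h^6\in\mc P_0.
\]
Since $\mc E_i\subseteq\mc J_i$ for $i>r$, all forms in every $\mc J_i+\mc E_i$
are $4$-small. Their common zeros lie in $\mc C=V$, so together they span all
linear forms vanishing on $V$. By Step~1, every linear form in every $\mc A_i$
is $4$-small.

As $n\sum_jw_j^4-\|w\|^4$ is SOS, it follows that $-\sum_i\rho_i^2\in\mc P_0$.
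Take $\delta=1/(\kappa_0+1)$, and write $-\sum_i\rho_i^2=\sum_ia_i$ as in the
definition of $\mc P_\delta$. Then $p_i\coloneqq(a_i+\rho_i^2)/\delta$ satisfies
\eqref{local}.
\end{proof}

\subsection{From local to global certificates}

The polynomials $F_i+p_i$ may be negative far from $V_i$. We correct them by
approximating partial minima, one leaf at a time. This is the method of Grimm,
Netzer and Schweighofer \cite{GNS07}, with a weight that preserves
\eqref{local}.

Let $U$ be a subspace of a coordinate space. A function $\phi$ on that space,
with values in $\re\cup\{+\infty\}$, is \emph{admissible for $U$} if
\begin{itemize}
\item $\phi$ is lower semicontinuous, is invariant under translation by $U$, and
$\phi(0)=0$;
\item $\phi\ge c\,\dist(\cdot,U)^4$ for some $c>0$ when the distance is small;
\item $\phi=+\infty$ when the distance is large.
\end{itemize}

\begin{lemma}\label{lm:glue}
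Suppose the blocks have a junction tree, and
$V=\{x:\rho_1=\cdots=\rho_m=0\}$. Let each $\phi_i$ be admissible for $V_i$,
with $\sum_i\phi_i>0$ outside $V$. Then there are
$\theta_i\in\mc A_i\cap\mc I_i^6$ such that $\sum_i\theta_i=0$ and each
$\phi_i+\theta_i$ is positive outside $V_i$.
\end{lemma}

\begin{proof}
We begin with a remark on partial minima. Let $\phi$ be admissible for $U$, let
$\pi$ be a coordinate projection, and suppose $\phi>0$ on
$\pi^{-1}(\pi U)\setminus U$. Then
$\bar\phi(y)\coloneqq\min\{\phi(x):\pi x=y\}$ is admissible for $\pi U$. Indeed,
$\phi$ is finite only on a set that is bounded modulo $U$. So the minimum is
attained, and $\bar\phi$ is lower semicontinuous. Fix a small $\epsilon>0$. If
$\dist(x,U)\le\epsilon$, then $\phi(x)\ge c\,\dist(\pi x,\pi U)^4$. If
$\dist(x,U)\ge\epsilon$ and $\pi x$ is close enough to $\pi U$, then $\phi(x)$
exceeds a positive constant, by compactness. The remaining conditions are clear.

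We prove the lemma for arbitrary subspaces $V$, by induction on $m$. For $m=1$,
take $\theta_1=0$. Otherwise, let block $1$ be a leaf attached to block $2$. Let
$V'$ and $Y$ be the projections of $V$ to the coordinates in
$\bigcup_{i\ge2}\Dt_i$ and in $\Dt_1\cap\Dt_2$. Write $y$ for the latter
coordinates.

A point on either side of the edge $\{1,2\}$ with $y\in Y$ can be completed to a
point of $\re^n$, using the coordinates of an element of $V$ on the other side.
This has two consequences. First, $V'=\{\rho_2=\cdots=\rho_m=0\}$, so
$\phi'\coloneqq\sum_{i\ge2}\phi_i$ is admissible for $V'$. Second, both $\phi_1$
and $\phi'$ satisfy the hypothesis of the remark. Their partial minima $a(y)$
and $b(y)$ are therefore admissible for $Y$. Moreover, $a+b>0$ outside $Y$.

Work modulo $Y$, and put $\rho\coloneqq\dist(y,Y)^2$. At the origin, give
$-a/\rho^3$ and $b/\rho^3$ their limiting values $-\infty$ and $+\infty$. The
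first function is upper semicontinuous, the second is lower semicontinuous, and
the first is everywhere smaller. Near each point, some constant lies strictly
between them. Take a closed ball outside which $a=b=+\infty$. A partition of
unity gives a continuous function strictly between the two on this ball. By
compactness and the Weierstrass theorem, it can be replaced by a polynomial
$\vartheta$.

Put $\theta_1\coloneqq\rho^3\vartheta$, which lies in $\mc A_i\cap\mc I_i^6$ for
$i=1,2$. Then $\phi_1+\theta_1>0$ outside $V_1$, and $\phi'-\theta_1>0$ outside
$V'$. For $y\notin Y$ this follows from the choice of $\vartheta$, and for
$y\in Y$ it is the hypothesis of the remark. Finally, $\phi_2-\theta_1$ is
admissible for $V_2$. Apply the induction hypothesis to $V'$ and
$\phi_2-\theta_1,\phi_3,\ldots,\phi_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
By Lemma~\ref{lm:cone}, $\mc C=V$. Since $V_i\subseteq\mc C_i$, we also have
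$V=\{\rho_1=\cdots=\rho_m=0\}$. Take $p_i$ from Proposition~\ref{pr:local}.
Evaluating \eqref{local} at $0$ gives $p_i(0)\ge0$ for all $i$, and hence
$p_i(0)=0$. With $\min\emptyset=+\infty$, define
\[
\phi_i(x)\coloneqq p_i(x)+\min\{F_i(z):z\in K_{\Dt_i}\cap(x+V_i)\}.
\]
This function is admissible for $V_i$, by \eqref{local} and the compactness of
$K_{\Dt_i}$. Since the $p_i$ cancel, $\sum_i\phi_i\ge0$. By
Lemma~\ref{lm:cone}, equality at $x$ forces $\xdt{i}\in\mc C_i+V_i=\mc C_i$ for
all $i$, that is, $x\in V$. So Lemma~\ref{lm:glue} applies.

Put $H_i\coloneqq F_i+p_i+\theta_i$. Then $\sum_iH_i=f$, and $H_i>0$ on
$K_{\Dt_i}\setminus V_i$. By \eqref{local} and Lemma~\ref{lm:block}(i),
\[
H_i-\rho_i^2+\kappa\rho_i^3\in M_i.
\]
In particular, $H_i\ge0$ on all of $K_{\Dt_i}$.

It remains to show $H_i\in M_i$. This is a local-global step in the spirit of
\cite{BSS12}, and it has a direct proof. Omit the index $i$, and choose $R$
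larger than the maximum of $\rho$ on $K_{\Dt}$. For an integer $N\ge1$, put
\[
\chi\coloneqq(1-\rho^2/R^2)^{2N},\qquad \psi\coloneqq(1-\chi)/\rho^2
=R^{-2}\sum_{j=0}^{2N-1}(1-\rho^2/R^2)^j.
\]
Then $\chi$ is a square, and $\chi>0$ and $\psi\ge R^{-2}$ on $K_\Dt$. We have
\[
H=\chi\,(H-\rho^2+\kappa\rho^3)+\rho^2\big[\chi(1-\kappa\rho)+\psi H\big].
\]
The bracket is positive on the part of $K_\Dt$ where $\kappa\rho<1$. On the
compact part where $\kappa\rho\ge1$, the polynomial $H$ has a positive lower
bound, and $\chi\to0$ uniformly as $N\to\infty$. So the bracket is positive on
$K_\Dt$ for large $N$. By the Positivstellensatz it lies in $M$, and then so
does $H$.
\end{proof}

With growth in each block, no condition on the pattern is needed.

\begin{cor}\label{cor:block}
Suppose that each $f_i$ is convex, each $G_i$ is concave and positive definite
at some point, and each $M_i$ is archimedean. Let $p_i\in\re[\xdt{i}]$ be affine,
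with $\sum_ip_i+f_{\min}=0$. If each $f_i+p_i$ is nonnegative and has quadratic
growth on $K_{\Dt_i}$, then $f-f_{\min}\in\qm[G]_{spa}$.
\end{cor}

\begin{proof}
Theorem~\ref{tm:main} with one block gives $f_i+p_i\in M_i$ for every $i$.
\end{proof}

This contains \cite[Theorem~5.1(ii)]{NQTZb}. The proof of part (i) of that
theorem supplies the affine $p_i$. The NDC gives a point where $G_i\succ0$.
Together with strict complementarity and the second order condition, it gives
local quadratic growth of $f_i+p_i$ \cite{BS00,Sha97}. Convexity and compactness
extend this growth to $K_{\Dt_i}$.

\section{Sparsity patterns for which tightness fails}\label{sc:pattern}

The problems in this section are regular convex and have quadratic growth. So
their dense hierarchies are tight, by Theorem~\ref{tm:main} with $m=1$.

\subsection{Three branches}

Three blocks $i_1,i_2,i_3$ form a \emph{claw} if there are a block $i_0$ and
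disjoint sets $\Gamma_1,\Gamma_2,\Gamma_3\subseteq[n]$ such that
\begin{itemize}
\item each $\Gamma_k$ is connected in the graph of the pattern, and meets
$\Dt_{i_0}$;
\item for $k,l\in\{1,2,3\}$, the set $\Gamma_k$ meets $\Dt_{i_l}$ if and only if
$k=l$.
\end{itemize}

\begin{theorem}\label{tm:claw}
Suppose $i_1,i_2,i_3$ form a claw. Replace each variable by a vector in
$\re^\nu$. On this enlargement there is a regular convex problem with a quartic
objective and quadratic constraints such that:
\begin{enumerate}[(i)]
\item the minimizer is unique, quadratic growth holds, every $G_i$ satisfies the
NDC at the minimizer, and $D\subseteq\{i_1,i_2,i_3\}$;
\item $f_k^{spa}=f_k^{smo}<f_{\min}$ for every relaxation order $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
View the new variables as symmetric matrices $X_j$, $j\in[n]$. Choose
$j_k\in\Gamma_k\cap\Dt_{i_0}$ and $j_k'\in\Gamma_k\cap\Dt_{i_k}$. Let
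\[
f\coloneqq\big(\tr(X_{j_1}+X_{j_2}+X_{j_3})\big)^2+q(X_{j_1})
+\sum_{k=1}^3\sum_{\substack{j,j'\in\Gamma_k\\ \text{adjacent}}}\|X_j-X_{j'}\|^2
+\sum_{j\notin\Gamma_1\cup\Gamma_2\cup\Gamma_3}\|X_j\|^2.
\]
Every term is convex and can be assigned to a block. Take
\[
G_{i_k}\coloneqq\diag\big(X_{j_k'},\,1-\|\xdt{i_k}\|^2\big),\quad k=1,2,3,
\]
and $G_i\coloneqq1-\|\xdt{i}\|^2$ for the other blocks. Setting all $X_j$ equal
to a small positive multiple of the identity gives a Slater point.

(i) The quadratic form $f-q(X_{j_1})$ is positive on the closed cone
$\{X_{j_k'}\succeq0,\ k=1,2,3\}$, except at the origin. So $f_{\min}=0$,
$S=\{0\}$, and quadratic growth holds. The NDC asks that the linear part of
$G_i$, compressed to $\ker G_i(0)$, take every symmetric matrix as a value. For
$i=i_k$, this compression is $X_{j_k'}$. For the other blocks $G_i(0)\succ0$, so
the NDC and strict complementarity hold trivially.

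(ii) By \eqref{tightiff}, it suffices to show that $f\notin\qm[G]_{spa}$.
Suppose there is a certificate. Substitute for $X_j$ the matrices $X$,
$bI_{23}/23$ and $cI_{23}/23$ when $j$ is in $\Gamma_1$, $\Gamma_2$ and
$\Gamma_3$, respectively. Set the other $X_j$ to zero. Blocks $i_1,i_2,i_3$ then
depend only on $X$, $b$ and $c$, respectively. The ball constraints are squares
of series, so we get
\begin{equation}\label{clawid}
(\tr X+b+c)^2+q(X)=\sigma(X,b,c)+\sum_lP_l(X)^TXP_l(X)+b\,\beta(b)+c\,\gamma(c).
\end{equation}
Here $\sigma$ is a sum of squares of series, $\beta$ and $\gamma$ are SOS
polynomials, and the $P_l$ are polynomial vectors.

The constant terms give $\sigma(0)=0$, so $\sigma$ has no linear terms. The
linear terms then give $P_l(0)=0$ and $\beta(0)=\gamma(0)=0$. Thus the last
three summands in \eqref{clawid} have order at least three.

Now restrict to the hyperplane $c=-b-\tr X$. The left side becomes $q(X)$. The
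restriction of $\sigma$ has order at least three, hence at least four. Let
$P_l'$ be the linear part of $P_l$, and let $\beta_2,\gamma_2$ be the quadratic
coefficients of $\beta,\gamma$. The cubic terms give
\[
\sum_lP_l'(X)^TXP_l'(X)+\beta_2b^3-\gamma_2(b+\tr X)^3=0.
\]
The terms with $b^2$ show that $\gamma_2=0$, and the term $b^3$ shows that
$\beta_2=0$. Then $P_l'(X)=0$ for all $X\succ0$, so $P_l'=0$. Since $\beta$ and
$\gamma$ are SOS, they have order at least four. Hence the last three summands
in \eqref{clawid} have order at least five. Setting $b=0$ on the hyperplane
contradicts \eqref{obstr}.
\end{proof}

A certificate for Example~\ref{ex:intro} would also give \eqref{clawid}. So the
same proof applies to that example.

\begin{cor}\label{cor:tree}
For a tree $\mc T$ on $[m]$ and a set $D_0\subseteq[m]$, the following are
equivalent:
\begin{enumerate}[(i)]
\item the sparse hierarchy is tight for every regular convex problem that has
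quadratic growth, has $\mc T$ as a junction tree, and satisfies
$D\subseteq D_0$;
\item $D_0$ is contained in a path of $\mc T$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{tm:main} shows that (ii) implies (i). Suppose (ii) fails. The
smallest subtree containing $D_0$ then has a vertex $i_0$ of degree at least
three. So there are $i_1,i_2,i_3\in D_0$ in different branches at $i_0$. Use one
index for each edge of $\mc T$, and let $\Dt_i$ be the set of edges at $i$. Then
$\mc T$ is a junction tree. Let $\Gamma_k$ be the set of edges on the path from
$i_0$ to $i_k$. This gives a claw, and Theorem~\ref{tm:claw} shows that (i)
fails.
\end{proof}

\subsection{Patterns without a junction tree}

The next construction combines $q$ with distributions that agree on overlaps but
have no common extension. Such distributions go back to Vorob'ev \cite{Vor62}.
The quadratic part is a sparse positive definite form of the kind studied in
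\cite{AHMR88}.

\begin{theorem}\label{tm:norip}
Suppose a pattern has no junction tree. Replace each variable by a vector in
$\re^\nu$, and let $G_i=1-\|\xdt{i}\|^2$. There are convex $f_i$ of degree at
most four such that $f$ is strongly convex, its minimizer is $0$, and
$f_k^{spa}=f_k^{smo}<f_{\min}$ for every relaxation order $k$.
\end{theorem}

\begin{proof}
By Section~\ref{ssc:tree}, after renumbering there is a set
$\Gamma=\{1,\ldots,r\}$ of one of the two types below. In each case we define
subsets $\Gamma_1,\ldots,\Gamma_r$, linear forms $\lambda_k$ in
$(g_j)_{j\in\Gamma_k}$, and probability distributions $\mu_k$ on
$\re^{\Gamma_k}$.

\smallskip\noindent
\emph{Type 1: $\Gamma$ is a chordless cycle, and $r\ge4$.} Let the $\Gamma_k$ be
its edges. Put $\lambda_k=g_k-g_{k+1}$ for $k<r$, and $\lambda_r=g_r+g_1$. Let
$\mu_k$ be uniform on the two sign vectors with $\lambda_k=0$.

\smallskip\noindent
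\emph{Type 2: $\Gamma$ is a minimal clique that lies in no block, and $r\ge3$.}
Put $\Gamma_k=\Gamma\setminus\{k\}$ and $\lambda_k=\sum_{j\in\Gamma_k}g_j$. Let
$\mu_k$ be uniform on the permutations of $(1,-1,0,\ldots,0)\in\re^{r-1}$.

\smallskip
In both cases, each $\Gamma_k$ lies in a block, and each $\Dt_i\cap\Gamma$ lies
in some $\Gamma_k$. The only common zero of $\lambda_1,\ldots,\lambda_r$ is
$g=0$. The form $\lambda_k$ vanishes on the support of $\mu_k$. Any two
distributions $\mu_k,\mu_l$ have the same marginal on $\Gamma_k\cap\Gamma_l$.

For $x_1,\ldots,x_n\in\re^\nu$, define
\[
f\coloneqq\sum_{k=1}^r\|\lambda_k(x_1,\ldots,x_r)\|^2
+\sum_{j\notin\Gamma}\|x_j\|^2+q(x_1).
\]
Every term is convex and can be assigned to a block. The quadratic part is
positive definite. So $f$ is strongly convex, with $f_{\min}=f(0)=0$.

For $a\in\re[\xdt{i}]$, choose $k$ with $\Dt_i\cap\Gamma\subseteq\Gamma_k$.
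Substitute $x_j=g_jz$ for $j\in\Gamma$, where $z\in\re^\nu$, and $x_j=0$ for
$j\notin\Gamma$. Let $\pi(a)\in\re[z]$ be the expectation of the result under
$\mu_k$. Since the marginals agree, the image of a monomial depends on neither
$i$ nor $k$. Thus $\pi$ is a linear map on $\sum_i\re[\xdt{i}]$.

The map $\pi$ sends every $M_i$ into the sums of squares of series in $z$. On
the other hand, $\pi(f)=\mathbb E[g_1^4]\,q(z)$, and $\mathbb E[g_1^4]>0$. By
\eqref{obstr}, $f\notin\qm[G]_{spa}$. Now apply \eqref{tightiff}.
\end{proof}

No constraint is active at the minimizer of this problem. So the NDC and strict
complementarity hold in every block. The only hypothesis of
\cite[Theorem~5.1(ii)]{NQTZb} that is missing is the blockwise second order
condition, and its global version holds.

\subsection{Pairwise coupling}

A \emph{caterpillar} is a tree whose vertices of degree at least two lie on one
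path.

\begin{cor}\label{cor:graph}
Let the blocks be the edges of a connected graph with at least one edge.
Consider all regular convex problems with quadratic growth on all enlargements
of this pattern.
\begin{enumerate}[(i)]
\item The sparse hierarchy is tight for all of them if and only if the graph is
a caterpillar.
\item It is tight for all of those with $D=\emptyset$ if and only if the graph
is a tree.
\end{enumerate}
\end{cor}

\begin{proof}
By Section~\ref{ssc:tree}, a junction tree exists exactly when the graph is a
tree. So Theorems~\ref{tm:main} and \ref{tm:norip} give (ii), and they reduce
(i) to the case of trees.

The edges of a caterpillar can be ordered so that the edges at each vertex are
consecutive. This order is a junction tree that is a path, and
Theorem~\ref{tm:main} applies. Any other tree contains three paths $o,a_k,b_k$,
$k=1,2,3$, that share only the vertex $o$. Enlarge the pattern by splitting $o$
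into $o_1,o_2,o_3$. The blocks $\{a_k,b_k\}$ now form a claw, with
$\Gamma_k=\{o_k,a_k\}$ and with $i_0$ any edge at $o$. Apply
Theorem~\ref{tm:claw}.
\end{proof}

\section{The growth exponent}\label{sc:exp}

The obstruction \eqref{obstr} has degree four, so one might expect any growth of
order less than four to overcome it. For matrix constraints this is false. The
construction uses the standard description of fractional powers by $2$-by-$2$
blocks \cite{BN01}.

\begin{theorem}\label{tm:exp}
For every $p>2$, there is a regular convex problem with $m=1$, a quartic
objective and a linear matrix inequality, which has a unique minimizer and
growth of order $p$, and for which $f_k^{spa}=f_k^{smo}<f_{\min}$ for every
relaxation order $k$.
\end{theorem}

\begin{proof}
Choose $s\ge1$ such that $\theta\coloneqq1-2^{-s}$ satisfies $2/\theta^2\le p$.
The variable is $x=(t,v,w,z)\in\re\times\re^s\times\re^s\times\re^\nu$, and we
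put $v_0=w_0=1$. Consider
\begin{equation}\label{tower}
\left\{\begin{array}{cl}
\min & t+q(z)\\[2pt]
\mbox{s.t.} & \begin{bmatrix}t&v_j\\ v_j&v_{j-1}\end{bmatrix}\succeq0,\quad
\begin{bmatrix}v_s&w_j\\ w_j&w_{j-1}\end{bmatrix}\succeq0,\quad j=1,\ldots,s,\\[12pt]
& \begin{bmatrix}w_s&z^T\\ z&I\end{bmatrix}\succeq0,\quad
\begin{bmatrix}1&x^T\\ x&I\end{bmatrix}\succeq0.
\end{array}\right.
\end{equation}
Let $G$ be the direct sum of these matrices. The identity
\[
\begin{bmatrix}a\\ b\end{bmatrix}^T
\begin{bmatrix}w_s&z^T\\ z&I\end{bmatrix}
\begin{bmatrix}a\\ b\end{bmatrix}=a^2(w_s-\|z\|^2)+\|b+az\|^2
\]
and its analogue show that the last two constraints generate the same quadratic
module as $w_s-\|z\|^2$ and $1-\|x\|^2$. In particular, the module is
archimedean. A Slater point is $t=\epsilon$, $v_j=\epsilon/2$, $w_j=\epsilon/4$
for $j\ge1$, and $z=0$, with $\epsilon>0$ small.

On the feasible set, $0\le t\le1$ and $v_s\ge0$. Induction on $j$ gives
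\[
|v_j|\le t^{1-2^{-j}},\qquad |w_j|\le v_s^{1-2^{-j}},\qquad
\|z\|^2\le w_s\le t^{\theta^2}.
\]
So every coordinate of $x$ is at most $t^{\theta^2/2}$ in absolute value.
Therefore $f\ge t\ge c\|x\|^{2/\theta^2}\ge c\|x\|^p$. The origin is the unique
minimizer, $f_{\min}=0$, and growth of order $p$ holds.

Suppose the hierarchy is tight. By \eqref{tightiff}, there are polynomial vectors
$a_j,b_j,c_j,d_j$ and a sum of squares of series $\sigma$ such that
\begin{align*}
t+q(z)=\sigma&+\sum_{j=1}^s\big(t\|a_j\|^2+2v_j\,a_j^Tb_j+v_{j-1}\|b_j\|^2\big)\\
&+\sum_{j=1}^s\big(v_s\|c_j\|^2+2w_j\,c_j^Td_j+w_{j-1}\|d_j\|^2\big)
+(w_s-\|z\|^2)\|d_{s+1}\|^2.
\end{align*}

First compare the terms of degree at most one. The constant terms give
$\sigma(0)=0$, $b_1(0)=0$ and $d_1(0)=0$. So $\sigma$, $\|b_1\|^2$ and
$\|d_1\|^2$ have no linear terms. For $j<s$, the coefficient of $v_j$ gives
\[
2a_j(0)^Tb_j(0)+\|b_{j+1}(0)\|^2=0.
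\]
By induction, all $b_j(0)$ vanish. The coefficient of $v_s$ then gives
$\sum_j\|c_j(0)\|^2=0$. The coefficient of $w_j$ gives $d_{j+1}(0)=0$. Thus all
$c_j$ and $d_j$ vanish at the origin.

Next set $t=v_1=\cdots=v_s=0$, and keep the same names for the restricted
vectors. With $\sigma'\coloneqq\sigma+\|b_1\|^2+\|d_1\|^2$, we get
\begin{equation}\label{tower2}
q(z)=\sigma'+\sum_{j=1}^sw_j\big(2c_j^Td_j+\|d_{j+1}\|^2\big)
-\|z\|^2\|d_{s+1}\|^2.
\end{equation}
All terms other than $\sigma'$ have order at least three. So $\sigma'$ has order
at least four, and $d_1$ has no linear part. Let $\bar c_j(z)$ and $\bar d_j(z)$
be the linear parts of $c_j$ and $d_j$ at $w=0$. The terms of \eqref{tower2}
that are $w_j$ times a quadratic form in $z$ give
\[
2\bar c_j^T\bar d_j+\|\bar d_{j+1}\|^2=0,\qquad j=1,\ldots,s.
\]
Since $\bar d_1=0$, induction yields $\bar d_{s+1}=0$.

Finally, set $w=0$ in \eqref{tower2}. The last term now has order at least six.
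This contradicts \eqref{obstr}.
\end{proof}

With scalar constraints, the threshold is four.

\begin{prop}\label{pr:diag}
If all $G_i$ are diagonal, then Theorem~\ref{tm:main} remains true with growth
of any order $p<4$ in place of quadratic growth. It is false for $p=4$.
\end{prop}

\begin{proof}
We keep the notation of Section~\ref{sc:tight}. It suffices to prove
$\mc C\subseteq V$. Let $g_k$ be the diagonal entries of the constraints that
vanish at $0$, and let $\alpha$ be the set of $k$ for which the corresponding
diagonal entry of $\Lmd$ is positive. By \eqref{maxrank}, no multiplier has a
positive diagonal entry outside $\alpha$. A solvable linear program has a
strictly complementary pair of optimal solutions \cite{GT56}. Apply this to the
minimization of $\partial_df(0)$ subject to all $\partial_dg_k(0)\ge0$. We get a
vector $d$ with
\[
\partial_df(0)=0,\qquad \partial_dg_k(0)=0\ \ (k\in\alpha),\qquad
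\partial_dg_k(0)>0\ \ (k\notin\alpha).
\]

Let $v\in\mc C$, and put $y(t)\coloneqq tv+\kappa t^2d$. For $k\notin\alpha$ we
have $\partial_vg_k(0)\ge0$. So, if $\kappa$ is large, $g_k(y(t))\ge t^2$ for
small $t>0$. Now let $a$ be $f$, or $-g_k$ with $k\in\alpha$. Its linear part
vanishes at $v$ and at $d$, and $\nabla^2a(0)v=0$. By convexity, its cubic part
vanishes at $v$. Hence $a(y(t))=O(t^4)$.

A Slater point $\hat x$ satisfies $\partial_{\hat x}g_k(0)\ge g_k(\hat x)>0$. So
$x(t)\coloneqq y(t)+\kappa't^4\hat x$ is feasible for large $\kappa'$ and small
$t>0$, and $f(x(t))=O(t^4)$. If $v\notin V$, then $\dist(x(t),S)$ is at least a
positive multiple of $t$. This contradicts growth of order $p<4$.

For $p=4$, use the example of \cite{dKL11}: minimize $q+\epsilon\|z\|^4$ over
the unit ball. For small $\epsilon>0$, this convex form is not SOS, since the
SOS cone is closed. So \eqref{obstr} applies to it.
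\end{proof}

\section{Conclusions}

For regular convex problems, Theorem~\ref{tm:main} derives tightness of the
sparse matrix Moment-SOS hierarchy from three conditions: a junction tree, a
path through the blocks without strict complementarity, and quadratic growth.
Theorem~\ref{tm:norip}, Corollary~\ref{cor:tree} and Theorem~\ref{tm:exp} show
that none of them can be dropped, and that the exponent two cannot be increased.

Two questions remain. Corollary~\ref{cor:tree} classifies trees, and
Corollary~\ref{cor:graph} classifies patterns given by graphs. We do not claim
that the path condition is necessary for every individual pattern, and a
classification of all patterns is left open. Also, our counterexamples take
their size from the form $q$. We do not know the smallest block size at which
they can occur.

\end{document}
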